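# The Energy Cost of Non-Coherent Combining in Distributed Sensing of a Gaussian Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single $K$-dimensional Gaussian vector is observed in independent Gaussian noise by $M$ sensors. They share a Gaussian multiple-access channel with perfect causal feedback, unlimited bandwidth and a constraint on expected energy. The channel phases are unknown and i.i.d. uniform over sensors and dimensions. Ünsal and Knopp asked whether the non-coherent combining loss in this network is unavoidable. We prove that it is, for every protocol, and we quantify it.

Let $\eta$ be the attained fraction of the precision gain of a centralized estimator, and let $L=\ln\frac1{1-\eta}$. For $K\le2$ and fixed observation noise, the least energy per sensor, in units of $N_0$, is $\frac K2L+O(\ln L)$ as $\eta\to1$, uniformly in $M$. Orthogonal access is therefore optimal to first order. For $K\ge3$, with $M\to\infty$ taken first, the energy lies between $L-o(L)$ and $\min\{K/2,2\}L+o(L)$, and orthogonal access is strictly suboptimal for $K\ge5$. For $K=1$ and any feasible distortion $D\le1/2$, the least total energy is within universal constant factors of $\ln\frac1D+ML/\ln\frac e\eta$, for all network sizes and noise levels. The converses rest on a new lower bound for computing sums over this channel.

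## I. Introduction

This paper concerns the energy that a large unsynchronized network needs in order to report one random sample. In the model of Ünsal and Knopp [1], each sensor holds a noisy copy of the sample, hears the channel output through a feedback link, and may use many channel dimensions. Their retransmission protocol loses energy efficiency as the network grows, because the signals combine non-coherently. Their cut-set bounds give the phases to the receiver and cannot detect this loss. They asked for a converse that keeps the phases unknown and decides whether the loss is inherent. They also raised the case of multi-dimensional sources.

Our first result answers this question. For scalar and planar Gaussian samples at a fixed noise level, we find the energy per sensor needed to approach the centralized distortion, up to a logarithmic term and uniformly in the network size. With fixed energy per sensor, the ratio of the distortion to its centralized value stays bounded away from one. On a coherent channel that ratio tends to one.

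Secondly, we show that the answer depends on the dimension. Near the centralized distortion, giving each sensor its own channel dimensions is first-order optimal for $K\le2$. In large networks it is strictly suboptimal for $K\ge5$.

Finally, for scalar samples and distortions up to half the source variance, we determine the energy–distortion function within universal constant factors.

The main step is a converse for over-the-air computation. For $M$ i.i.d. scalar inputs with bounded density and finite variance, energy $\mathcal E$ per sensor leaves a mean-squared error of at least $Me^{-2\mathcal E}/\mathrm{poly}(\mathcal E)$ in their sum. The single-sensor cut gives only order $e^{-2\mathcal E}$.

Regarding earlier work, uncoded transmission is optimal in the coherent, bandwidth-matched Gaussian sensor network [2], and the corresponding source coding problem is the CEO problem [3]. For coherent channels with unlimited bandwidth, [4] and [5] bound the minimum energy by cut-set arguments. The point-to-point problem with feedback is treated in [6]. Type-based access was introduced in [7] and studied under fading in [8]. For non-coherent computation, [9] analyzes affine energy mappings, and [10] analyzes occupancy counting and proves a Fisher information bound for non-adaptive Bernoulli designs. The converses below apply to all encoders, with arbitrary feedback and bandwidth.

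Section II describes the model. Section III states the results on estimating the source, and Section IV derives their converse parts from bounds on sums. Section V gives the achievable schemes, and Section VI concludes. The longer derivations are in the Appendix.

## II. Model description

Let $U,\xi_1,\dots,\xi_M$ be independent $\mathcal N(0,I_K)$ vectors. After division by the correlation coefficient $\rho\in(0,1)$, the observations of [1] become
$$V_j=U+\sigma\xi_j,\qquad \sigma^2=(1-\rho^2)/\rho^2 .$$
The channel is
$$Y_i=\sum_{j=1}^M X_{ij}e^{\mathrm i\phi_{ij}}+Z_i,\qquad i=1,\dots,N .$$
The $Z_i$ are i.i.d. $\mathcal{CN}(0,1)$. The $\phi_{ij}$ are i.i.d. uniform on $[0,2\pi)$ and known to nobody.

A *protocol* consists of a finite $N$, encoders $X_{ij}=f_{ij}(V_j,Y^{i-1},\Omega)$ and an estimator $\hat U(Y,\Omega)$. Here $\Omega$ is independent shared randomness, which subsumes private randomness. We may take $X_{ij}\ge0$. The energy per sensor and the distortion are
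$$\mathcal E=\frac1M\sum_{i,j}\mathbb E X_{ij}^2,\qquad D=\frac1K\,\mathbb E|U-\hat U|^2 .$$
Thus $\mathcal E$ corresponds to $K\mathcal E_j/N_0$ in [1]. We always relabel the sensors by a uniformly random permutation included in $\Omega$. The sensors are then exchangeable, and each has expected energy $\mathcal E$.

A receiver holding all the observations attains $D_{\min}=(1+M/\sigma^2)^{-1}$. We parametrize a target $D\in(D_{\min},1)$ by
$$\frac1D=1+\frac{\eta M}{\sigma^2},\qquad L=\ln\frac1{1-\eta},\qquad 0<\eta<1 .$$
Let $\mathcal E^*$ be the infimum of $\mathcal E$ over protocols with distortion at most $D$.

We write $\|\cdot\|$ for the maximum norm. The constants $c,C>0$ may change from line to line, and depend only on $K$ unless stated otherwise.

## III. Estimation of $U$

**Theorem 1.** *Let $K\in\{1,2\}$ and fix $\rho$. There is $C=C(\rho)$ such that, for all $M\ge1$ and $\eta\in(0,1)$,*
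$$\Big|\mathcal E^*-\frac K2L\Big|\le C\ln(2+L).$$

**Theorem 2.** *Let $K\ge3$ and fix $\rho$. There is $C=C(K,\rho)$ such that, for all $M$ and $\eta$,*
$$L-C\ln(2+L)\le\mathcal E^*\le\frac K2L+C\ln(2+L).$$
*Moreover, for all sufficiently large $L$,*
$$\limsup_{M\to\infty}\mathcal E^*\le2L+C\sqrt{L\ln L}.$$

**Theorem 3.** *Let $K=1$. There are universal constants $c,C>0$ such that, for all $M$, all $\rho$ and all $D_{\min}<D\le1/2$,*
$$c\left(\ln\frac1D+\frac{ML}{\ln(e/\eta)}\right)\le M\mathcal E^*\le C\left(\ln\frac1D+\frac{ML}{\ln(e/\eta)}\right).$$

For comparison, the wideband Gaussian bound of [1] reduces to $D\ge\max\{D_{\min},e^{-2M\mathcal E/K}\}$. For fixed $\eta$ and $\rho$, it allows $\mathcal E\to0$ as $M\to\infty$. This does happen on a coherent channel, where uncoded transmission [2] gives $1-\eta=O(1/(M\mathcal E))$.

For $K=1$, the CEO sum rate is $\frac12\ln\frac1D+\frac M2L$ [3]. Up to constant factors, Theorem 3 says that non-coherent superposition divides the second term by $\ln(e/\eta)$ and gains nothing further.

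The converses start from the following reduction, a Gaussian form of the van Trees inequality.

**Lemma 1.** *Let $S=\sum_j\xi_j$ and $\hat S=\mathbb E[S\mid U,Y,\Omega]$. If the distortion is at most $D$, then*
$$\mathbb E|\hat S|^2\ge KM\eta,\qquad \mathbb E|S-\hat S|^2\le KM(1-\eta).$$

*Proof.* The Gaussian vector $U-S/\sigma$ is uncorrelated with every $V_j$, so it is independent of $\hat U$. Hence
$$K=\mathbb E\langle U-S/\sigma,\,U-\hat U\rangle=\mathbb E\langle U-\hat S/\sigma,\,U-\hat U\rangle .$$
Since $\mathbb E\langle U,\hat S\rangle=0$, Cauchy–Schwarz gives $K^2\le KD\,(K+\mathbb E|\hat S|^2/\sigma^2)$. This is the first claim. The second follows from $\mathbb E|S|^2=KM$. ∎

If $U$ is counted as part of the shared randomness, the sensors hold the independent inputs $\xi_j$. It remains to bound how well their sum can be estimated.

## IV. Estimation of the sum of independent inputs

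In this section the $\xi_j\in\mathbb R^K$ are i.i.d. but need not be Gaussian, and sensor $j$ encodes $\xi_j$.

**Theorem 4.** *The following hold for every $M$ and every protocol with energy $\mathcal E$ per sensor.*

*(a) If $\xi_1$ has a density $f\le1$ and $\mathbb E|\xi_1|^2\le K$, then every estimator $\hat S(Y,\Omega)$ of $S=\sum_j\xi_j$ satisfies*
$$\mathbb E|S-\hat S|^2\ge cM\,(2+\mathcal E)^{-C}\,e^{-\max\{1,\,2/K\}\,\mathcal E}.$$

*(b) If $s$ is a real function with $|s|\le1$ and $\mathbb Es(\xi_1)=0$, then, with $C$ universal,*
$$\mathbb E\Big(\mathbb E\Big[\sum_js(\xi_j)\,\Big|\,Y,\Omega\Big]\Big)^2\le CM\mathcal E .$$

Part (a) covers both the Gaussian and the uniform noise laws of [1]. The theorem also holds for i.i.d. circularly symmetric fading of unit mean square, such as Rayleigh fading, when the encoders do not know it in advance. To see this, put the fading magnitudes into $\Omega$ and absorb them into the $X_{ij}$, which leaves $\mathcal E$ unchanged.

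The difficulty is that the inputs are dependent given $Y$, so their estimation errors might cancel in the sum. We show that random phases make this dependence too weak for such cancellation.

### A. Bound on the interaction of two sensors

For a vector $x$ of amplitudes in one dimension, put
$$p(y|x)=\frac1\pi\,\mathbb E\exp\Big(-\Big|y-\sum_jx_je^{\mathrm i\phi_j}\Big|^2\Big),\qquad T=\sum_jx_j^2,\qquad \lambda=-\ln\big(\pi p(y|x)\big)\ge0 .$$
Let $x^{\setminus j}$ be $x$ with its $j$th entry set to zero. Jensen's inequality and the convexity of relative entropy give
$$p(y|x)\ge e^{-x_j^2}p(y|x^{\setminus j}),\qquad \lambda\le|y|^2+T, \tag{1}$$
$$\mathrm{KL}\big(p(\cdot|x)\,\|\,p(\cdot|x^{\setminus j})\big)\le x_j^2,\qquad \mathrm{KL}\big(p(\cdot|x)\,\|\,p(\cdot|0)\big)\le T. \tag{2}$$
For $y\sim p(\cdot|x)$ and $u\ge0$ we also have
$$\Pr\big(\lambda>\ln(1+T)+u\big)\le2e^{-u/2}. \tag{3}$$
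Indeed, $|y|^2>(1+T)e^{u/2}$ has probability at most $e^{-u/2}$ by Markov's inequality. Inside the complementary disc, the event in (3) has probability at most the area times $e^{-u}/(\pi(1+T))$, which is again $e^{-u/2}$.

**Lemma 2.** *Let $B\ge1$ and $j\ne k$. Obtain $x^{(j)}$, $x^{(k)}$ and $x^{(jk)}$ from $x$ by replacing $x_j$ with $x_j'$, $x_k$ with $x_k'$, or both. If all these amplitudes lie in $[0,\sqrt B]$, then for every $y$,*
$$\left|\ln\frac{p(y|x)\,p(y|x^{(jk)})}{p(y|x^{(j)})\,p(y|x^{(k)})}\right|\le C\,(x_j^2+x_j'^2)(x_k^2+x_k'^2)\,\frac{B^2(B+\lambda)^4}{(B+T)^2}.$$
*Here $T$ and $\lambda$ are those of $x$, and $C$ is universal.*

The proof is in Appendix I. On a coherent channel the left side would be $2|x_j-x_j'||x_k-x_k'|$. Here it is controlled by a product of energies, and the bound decays when the dimension is crowded.

### B. A test function from single-sensor moves

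Fix $B\ge1$ and a countable measurable partition of $\mathbb R^K$ into cells. We give the receiver side information in two steps.

First, sensor $j$ *retires* at the first $i$ with $\sum_{l\le i}X_{lj}^2>B$. The receiver is then told $i$, $j$, $\xi_j$ and the phases $\phi_{lj}$ for $l\ge i$. Put $x_{ij}=X_{ij}$ before retirement and $x_{ij}=0$ from then on, and let
$$y_i=\sum_jx_{ij}e^{\mathrm i\phi_{ij}}+Z_i .$$
The transcript $\mathcal T$ consists of $\Omega$, these announcements and the $y_i$. It determines $Y$. Given $\mathcal T$, we have $x_{ij}=a_{ij}(\xi_j)$ for known functions $a_{ij}$ satisfying $\sum_ia_{ij}(v)^2\le B$ for all $v$.

Second, let $H$ be an independent uniformly random subset of the sensors. Let $\mathcal G$ consist of $\mathcal T$, $H$, the inputs of the sensors outside $H$, and the cell of every input.

Let $q_j$ be the law of $\xi_j$ given $\mathcal G$. Let $\pi_j$ be its law given $\mathcal G$ and the other inputs $\xi_{-j}$. By Bayes' rule, the law of $\xi$ given $\mathcal G$ is a product measure reweighted by the strictly positive channel likelihood. Its density with respect to $\bigotimes_jq_j$ therefore has the form
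$$\psi(v)=\prod_jh_j(v_j)\prod_ip\big(y_i\mid a_{i1}(v_1),\dots,a_{iM}(v_M)\big),\qquad h_j>0 . \tag{4}$$

Given $\mathcal G$, draw $\xi'\sim\bigotimes_jq_j$ independently of $\xi$. Let $\xi^{(j)}$ be $\xi$ with $\xi_j$ replaced by $\xi_j'$. For a vector-valued $g$ with $g(v,v')=-g(v',v)$ and $|g|\le1$, define
$$\alpha_j=\min\Big\{1,\frac{\psi(\xi^{(j)})}{\psi(\xi)}\Big\},\qquad g_j=g(\xi_j,\xi_j'),\qquad R_j=\mathbb E[\alpha_jg_j\mid\xi,\mathcal G].$$
Put $R=\sum_jR_j$ and $\theta=\mathbb E[\alpha_j|g_j|]$, which does not depend on $j$. Note that $g_j=0$ for $j\notin H$.

This is the Metropolis–Hastings rule [11], used with an antisymmetric function as in Stein's method of exchangeable pairs [12]. The measure
$$\alpha_j\,\pi_j(dv)\,q_j(dv')=\min\{\pi_j(dv)q_j(dv'),\ \pi_j(dv')q_j(dv)\} \tag{5}$$
is symmetric in $v$ and $v'$. Hence
$$\mathbb E[R_j\mid\mathcal G,\xi_{-j}]=0 . \tag{6}$$
In particular, $R$ is orthogonal to every estimator.

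**Lemma 3.** *For every integer $n\ge1$, with $C$ universal,*
$$\sum_{j\ne k}\big|\mathbb E\langle R_j,R_k\rangle\big|\le CB^6n^9\,M\,\theta^{1-1/n}\mathcal E^{1/n}.$$

The sum has $M(M-1)$ terms, yet the bound is linear in $M$ and independent of $N$. The lemma is proved in Appendix II. In Appendix III we choose $g$ so that $R$ is correlated with the sum, and deduce Theorem 4.

### C. Consequences for the estimation of $U$

Lemma 1 and Theorem 4(a) give
$$\max\{1,2/K\}\,\mathcal E+C\ln(2+\mathcal E)\ge L .$$
Considering $\mathcal E\ge L$ and $\mathcal E<L$ separately yields the lower bounds of Theorems 1 and 2, with constants independent of $\rho$.

Now let $K=1$. By (2) and the chain rule,
$$I(V_1,\dots,V_M;Y\mid\Omega)\le M\mathcal E . \tag{7}$$
Thus $M\mathcal E\ge\frac12\ln\frac1D$, as in [1]. If $L$ exceeds a suitable universal constant, we already have $\mathcal E\ge L/4$.

Otherwise $L\le C\eta$. Apply Theorem 4(b) to $\xi_j$ clipped to $[-b,b]$ and divided by $b$. Since $\mathbb E(|\xi_1|-b)_+^2\le e^{-b^2/2}$, Lemma 1 and the triangle inequality give
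$$\sqrt{\eta M}\le\sqrt{Cb^2M\mathcal E}+\sqrt{Me^{-b^2/2}} .$$
Taking $b^2=2\ln(4/\eta)$ gives $\mathcal E\ge c\eta/\ln(e/\eta)$. This proves the lower bound of Theorem 3.

Finally, call a protocol *orthogonal* if each dimension is assigned to one sensor on the basis of $\Omega$ and the past outputs. The $\xi_j$ are then independent given $(U,Y,\Omega)$, so both their errors and their mutual informations add. By (7) and the Gaussian rate–distortion function, $\mathbb E|S-\hat S|^2\ge KMe^{-2\mathcal E/K}$. By Lemma 1, every orthogonal protocol needs
$$\mathcal E\ge\frac K2L . \tag{8}$$
This is the benchmark that Theorem 1 matches to first order and that Theorem 2 beats for $K\ge5$.

## V. Achievable schemes for a network with Gaussian sources

### A. Transmission by a single sensor

We first build a link in the spirit of the confirm-and-retransmit schemes of [13], [1].

**Lemma 4.** *Let one sensor hold an integer $1\le J\le J_{\max}$. For every $\varepsilon>0$, it can deliver $J$ in finitely many dimensions with error probability at most $\varepsilon$. Its expected energy given $J$ is at most $\ln J+C\ln(2+\ln J)$, with $C$ universal.*

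*Proof.* Consider first a bit $b_1$. At step $k$, send $b_k$ by on–off keying with energy $4k$, and threshold the output modulus at half the amplitude. Let $b_{k+1}$ indicate an error in this decision. The sensor knows $b_{k+1}$ through feedback, and $\Pr(b_{k+1}=1)\le e^{-k}$. The modulo-two sum of the first $k$ decisions is $b_1\oplus b_{k+1}$. A bit can therefore be sent with arbitrarily small error probability and expected energy at most $\sum_k4ke^{1-k}<11$.

To send $J$, first send $n=\lceil\ln J\rceil$ by a prefix code of $O(\ln(2+n))$ bits. If $n$ is at most a constant $n_0$, send $J$ bit by bit. Otherwise send one pulse of energy $A=n-n^{2/3}$ in position $J$ of $\lfloor e^n\rfloor$ dimensions. Let $J'$ be the rank of $|Y_J|$ among these outputs in decreasing order. Repeat the procedure with $J'$, which together with the outputs determines $J$.

We have $\mathbb E[J'\mid Y_J]\le1+e^{n-|Y_J|^2}$. Also $|Y_J|^2\ge A+\sqrt{2A}\,G$ with $G$ standard normal. Thus $n'=\lceil\ln J'\rceil$ satisfies
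$$\mathbb En'\le2+\mathbb E\big(n^{2/3}-\sqrt{2A}\,G\big)_+\le n^{2/3}+C .$$
We claim that any finite number of rounds costs at most $n+C'\ln(2+n)$. By induction and concavity, the cost is at most
$$C\ln(2+n)+A+\mathbb En'+C'\ln(2+\mathbb En')\le n+\big(C+\tfrac34C'\big)\ln(2+n)$$
when $n>n_0$ and $n_0$ is large. The claim follows for $C'$ large.

Since $n'\le n$ and $J'=1$ has positive probability, the procedure ends almost surely. Truncate it after sufficiently many rounds, and let the sensor fall silent after any wrongly decoded bit. ∎

Below we describe schemes with unbounded integers and error-free delivery. Each has distortion strictly below its target. Capping the integers at a large constant and then taking $\varepsilon$ small gives a finite protocol. Its distortion and our energy bounds change arbitrarily little, because the integers have moments of all orders.

We enumerate $\mathbb Z^K$ so that the index of $z$ is at most $(2\|z\|+1)^K$.

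### B. Orthogonal access

Sensor 1 sends $V_0$, the point of $\sigma\mathbb Z^K$ nearest to $V_1$. All sensors learn it through feedback. Each then sends $V_j-V_0$, quantized with step $\Delta=\sigma\sqrt{1-\eta}$ and independent subtractive dither. The resulting indices satisfy $\mathbb E\ln J\le\frac K2L+C$.

The receiver obtains each $V_j$ in independent noise of variance $\Delta^2/12$ per coordinate. Linear estimation attains efficiency $(1+(1-\eta)/12)^{-1}>\eta$. Lemma 4 and concavity give
$$M\mathcal E^*\le C\Big(1+\ln^+\frac1\sigma\Big)+M\Big(\frac K2L+C\ln(2+L)\Big). \tag{9}$$
This completes Theorem 1 and the first part of Theorem 2.

### C. Anonymous access for vector sources

The next scheme combines type-based access [7] and occupancy counting, as in [10], with a feedback round that repairs missed pulses. Its constants may depend on $\rho$. Let $L$ be large, and put
$$\Delta=\sigma e^{-L/2},\qquad\beta=e^{-L}L^{-K-3},\qquad W=\big\lceil M(\Delta/\sigma)^K/\beta\big\rceil .$$

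1. Sensor $j$ forms $z_j=\lfloor V_j/\Delta+d_j\rfloor$ coordinatewise, where the $d_j$ are independent and uniform on $[0,1]^K$.
2. Each $z\in\mathbb Z^K$ with $\Delta\|z\|\le L$ owns $W$ dimensions. A sensor whose $z_j$ lies in this box picks one of the dimensions of $z_j$ at random. It sends there a pulse of amplitude $\sqrt{2\ln(1/\beta)}+\sqrt{2\ln L}$.
3. A dimension is a *hit* if $|Y|^2>2\ln(1/\beta)$. Using Lemma 4, each sensor sends $J=1$ if its pulse fell in a hit. Otherwise it sends one plus the index of $z_j$.

Note that $\Pr(z_j=z\mid U)\le(\Delta/\sigma)^K$. A sensor sends $J>1$ only if it is outside the box, shares its dimension, or is alone and missed. These events have probabilities at most $C/L^2$, $\beta$ and $L^{-2}$. The logarithm of the index of $z_j$ has second moment at most $CL^2$, so Cauchy–Schwarz gives $\mathbb E\ln J\le C$.

The energy per sensor is therefore $2L+O(\sqrt{L\ln L})$. Appendix IV shows that the target distortion is met for all large $M$, which completes Theorem 2.

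### D. Access by extreme observations

For small $\eta$, only sensors with extreme observations transmit, as in censoring [14] and ordered transmission [15]. They share dimensions, so no energy is spent on their identities. Appendix V proves the following.

**Lemma 5.** *There are universal constants $\eta_0\in(0,1/2)$, $n_0$ and $C$ with the following property. If $K=1$, $D\le1/2$, $\eta\le\eta_0$ and $\eta M\ge n_0$, then*
$$M\mathcal E^*\le C\Big(\ln\frac1D+\frac{\eta M}{\ln(1/\eta)}\Big).$$

We can now prove the upper bound of Theorem 3. Put $n=\eta M=\sigma^2(1-D)/D$.

If $n\le1/2$, sensor 1 alone sends $V_1$ through a dithered quantizer with $\Delta^2=D/(1-D)\in[D,1]$. Then $\sigma^2+\Delta^2/12<\Delta^2$, so the target is met. The energy is $O(\ln\frac1D)$.

If $n>1/2$, then $\sigma^2\ge D/2$, so the first term of (9) is $O(\ln\frac1D)$. There are three cases.

- If $\eta\ge\eta_0$, use (9).
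- If $\eta<\eta_0$ and $n<n_0$, use (9) with $\lceil2n\rceil$ sensors and efficiency $1/2$.
- Otherwise, use Lemma 5 and $\eta\le L$.

Each case gives the required bound.

## VI. Conclusion

With phases that are independent over sensors and dimensions, no use of feedback or bandwidth removes the non-coherent combining loss. For Gaussian samples of dimension one or two at a fixed noise level, approaching the centralized distortion costs each sensor as much energy, to first order, as under orthogonal access. Superposition still helps at low efficiency, where it saves a logarithmic factor for scalar samples. It also helps in large networks in dimension five and above.

Three questions remain open. For $K\ge3$ we have only placed the coefficient of $L$ in large networks between $1$ and $\min\{K/2,2\}$. The constants in Theorem 3 are not optimized and do not match. The converse does not cover phases that stay constant over several dimensions.

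## VII. Appendix

### A. Appendix I – Interaction of two sensors

We prove Lemma 2. Let $p_0$ be the output density with $x_j=x_k=0$. Put $\lambda_0=-\ln(\pi p_0)$ and $\tau^2=B/(B+T)$. We first show that, for unit vectors $u_1,\dots,u_n$ in the plane and $n\le4$,
$$|\partial_{u_1}\cdots\partial_{u_n}p_0(y)|\le\big(C\tau(1+\lambda_0(y))\big)^n\,p_0(y). \tag{10}$$
The method is integration by parts in the phases, as in Malliavin calculus.

Assign the other sensors one at a time to whichever of four groups has the least energy so far. The group energies satisfy $T_r\ge(T-2B)/4-B$, and hence $B+T\le7(B+T_r)$. Split the noise into five independent $\mathcal{CN}(0,1/5)$ parts $Z^0,\dots,Z^4$. For $r=1,\dots,4$, let $G_r=Z^r+\sum_lx_le^{\mathrm i\phi_l}$, where the sum is over group $r$.

Identify $\mathbb C$ with $\mathbb R^2$ and consider the direction $u=1$. Put
$$d=\frac{B+\sum_lx_l^2e^{2\mathrm i\phi_l}}{B+T_r},\qquad \omega_r=\frac{2\sum_lx_l\cos\phi_l}{B+T_r}+10\langle Z^r,d\rangle .$$
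For a smooth $F$ that is bounded together with its derivatives,
$$-\frac{2}{B+T_r}\sum_lx_l\sin\phi_l\ \partial_{\phi_l}F(G_r)=\langle\nabla F(G_r),1-d\rangle .$$
Integrate this by parts in the phases, and integrate $\langle\nabla F(G_r),d\rangle$ by parts in $Z^r$. Adding the results gives
$$\mathbb E\,\partial_uF(G_r)=\mathbb E[F(G_r)\,\omega_r].$$
By rotation invariance, every direction has such a weight with the same law.

We have $\sum_lx_l^4\le BT_r$ and $B\ge1$. Hoeffding's inequality then shows that $|d|$ and the first term of $\omega_r$ are sub-Gaussian at scale $C\tau$. A product of sub-Gaussian variables is sub-exponential, so $\mathbb E\exp(c|\omega_r|/\tau)\le2$.

Let $\gamma\le5/\pi$ be the density of $Z^0$, so that $p_0(y)=\mathbb E\gamma(y-\sum_rG_r)$. Using one group for each derivative,
$$\partial_{u_1}\cdots\partial_{u_n}p_0(y)=(-1)^n\,\mathbb E\Big[\gamma\Big(y-\sum_rG_r\Big)\omega_1\cdots\omega_n\Big].$$
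Tilt the probability measure by $\gamma(y-\sum_rG_r)/p_0(y)\le5e^{\lambda_0(y)}$. Under the tilted measure, $\exp(c|\omega_r|/\tau)$ has mean at most $10e^{\lambda_0(y)}$. The $L^4$ norm of $\omega_r$ is therefore at most $C\tau(1+\lambda_0(y))$. Hölder's inequality proves (10).

Now fix $y$. For $a,b\in[-\sqrt B,\sqrt B]$, let
$$P(a,b)=\mathbb E\,p_0\big(y-ae^{\mathrm i\phi_j}-be^{\mathrm i\phi_k}\big).$$
Since $P(x_j,x_k)=p(y|x)$, the closed disc of radius $2\sqrt B$ about $y$ contains a point $y''$ with $\lambda_0(y'')\le\lambda$. For every $y'$ in this disc and every $z$, we have $|y'-z|^2\le2|y''-z|^2+32B$. Jensen's inequality then gives $\lambda_0(y')\le2\lambda+32B$.

By (10), $|\partial_a^r\partial_b^sP|\le\kappa^{r+s}P$ for $r+s\le4$, where $\kappa=C\tau(B+\lambda)$. It follows that $|\partial_a^2\partial_b^2\ln P|\le C\kappa^4$. The function $P$ is even in each variable, so Taylor's formula applied in each gives
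$$\left|\ln\frac{P(a,b)\,P(0,0)}{P(a,0)\,P(0,b)}\right|\le C\kappa^4a^2b^2 .$$
The logarithm in Lemma 2 is the alternating sum of these logarithms over $a\in\{x_j,x_j'\}$ and $b\in\{x_k,x_k'\}$. ∎

### B. Appendix II – Bound on the cross terms

We prove Lemma 3. Let $j\ne k$. Conditional independence of $\xi_j'$ and $\xi_k'$ gives
$$\mathbb E\langle R_j,R_k\rangle=\mathbb E\big[\alpha_j\alpha_k\langle g_j,g_k\rangle\big].$$
Exchange $\xi_j$ and $\xi_j'$ under the symmetric measure (5). This changes the sign of $g_j$ and replaces $\alpha_k$ with $\tilde\alpha_k=\min\{1,\psi(\xi^{(jk)})/\psi(\xi^{(j)})\}$, where $\xi^{(jk)}$ has both entries replaced. Thus
$$|\mathbb E\langle R_j,R_k\rangle|\le\tfrac12\,\mathbb E\big[\alpha_j|g_j|\,|\alpha_k-\tilde\alpha_k|\,\mathbf 1_{k\in H}\big].$$
The map $z\mapsto\min\{1,e^z\}$ is 1-Lipschitz, and the factors $h_j$ in (4) cancel in the cross ratio. So $|\alpha_k-\tilde\alpha_k|$ is at most the sum over dimensions of the left side of Lemma 2, with $x_{ij}'=a_{ij}(\xi_j')$.

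In dimension $i$, with the index suppressed, define
$$t=\frac TB,\qquad t_H=\frac1B\sum_{k\in H}x_k^2,\qquad u=\frac{t_H+\mathbb E[t_H\mid\mathcal G]}{1+t},\qquad m=1+\frac\lambda B .$$
Apply Lemma 2, average over $\xi_k'$ and sum over $k$. This gives
$$\sum_{j\ne k}|\mathbb E\langle R_j,R_k\rangle|\le CB^5\sum_j\mathbb E[\alpha_j|g_j|W_j],\qquad W_j=\mathbf 1_{j\in H}\sum_i(x_{ij}^2+x_{ij}'^2)\frac{u_im_i^4}{1+t_i}. \tag{11}$$
We show below that, in every dimension,
$$\mathbb E[u^{n+1}m^{4n}]\le(Cn)^{9n}\,\mathbb Et . \tag{12}$$
Since $\sum_i(x_{ij}^2+x_{ij}'^2)\le2B$, Jensen's inequality and (12) give
$$\sum_j\mathbb EW_j^n\le(2B)^{n-1}B\sum_i\mathbb E[u_i^{n+1}m_i^{4n}]\le(2B)^{n-1}(Cn)^{9n}M\mathcal E .$$
As $\alpha_j|g_j|\le1$, Hölder's inequality gives
$$\sum_j\mathbb E[\alpha_j|g_j|W_j]\le(M\theta)^{1-1/n}\Big(\sum_j\mathbb EW_j^n\Big)^{1/n}.$$
Together with (11), this proves the lemma.

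It remains to prove (12). Let $t'=t-t_H$, which is $\mathcal G$-measurable, and let $\Gamma=t_H/(1+t')$. Then $u\le\Gamma+\mathbb E[\Gamma\mid\mathcal G]$.

The set $H$ is independent of $(x,y)$, and each $x_k^2/B$ is at most one. Hoeffding's inequality gives $\Pr(t'\le t/4\mid x)\le e^{-t/8}$. We always have $\Gamma\le t$, and $\Gamma\le4$ outside this event. Hence, for integers $k\ge1$,
$$\mathbb E[\Gamma^k\mid x]\le(Ck)^kt,\qquad\Pr(t'<1\mid x)\le2e^{-t/8}. \tag{13}$$

On $\{t\ge1\}$, use $u^{n+1}m^{4n}\le u^{2n+2}+m^{8n}$. By Jensen's inequality and (13), $\mathbb Eu^{2n+2}\le(Cn)^{4n}\mathbb Et$. By (3) and $\ln(1+Bt)\le B\ln(1+t)$, we have $\mathbb E[m^{8n}\mid x]\le(Cn)^{8n}(1+t)$. This event therefore contributes at most $(Cn)^{8n}\mathbb Et$.

On $\{t<1\}$, inequality (1) gives
$$m^{4n}\le F:=(2+|y|^2/B)^{4n}\,\mathbf 1_{t'<1}.$$
The variable $F$ is $\mathcal G$-measurable, so conditional Jensen gives $\mathbb E[u^{n+1}F]\le2^{n+1}\mathbb E[\Gamma^{n+1}F]$. Given $x$, the output $y$ is independent of $H$ and sub-Gaussian with variance proxy at most $CB(1+t)$. By (13),
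$$\mathbb E[\Gamma^{n+1}F]\le(Cn)^{4n}\,\mathbb E\big[t^{n+1}(1+t)^{4n}e^{-t/8}\big]\le(Cn)^{9n}\,\mathbb Et .$$
This proves (12). ∎

### C. Appendix III – Estimation of the sum

We prove Theorem 4. Fix $j$, and let $\mu$ be the law of $\xi_j$. In the *muted experiment*, sensor $j$ never transmits or retires, while the others follow their encoders. Let $Q_j$ be the law of $(\mathcal T,\xi_{-j})$ in that experiment.

*Proof of (a).* Put
$$\delta=\frac1{4(\mathcal E+2)},\qquad B=\delta^{-2},\qquad\Pi=\frac{e^{\mathcal E+2}}\delta .$$

*Step 1: the conditional density is often at most $\Pi$.* Let $\mathcal N$ be the event that $j$ does not retire. Markov's inequality gives $\Pr(\mathcal N^c)\le\delta$.

Let $\Lambda_*=\prod_ip(y_i|x_i)/p(y_i|x_i^{\setminus j})$. By (2), $\mathbb E\ln\Lambda_*\le\mathcal E$. Also $\mathbb E\Lambda_*^{-1}=1$, so $\mathbb E\ln(1+\Lambda_*)\le\mathcal E+1$. Markov's inequality gives $\Pr(\Lambda_*\le e^{\mathcal E+2})\ge4\delta$.

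Restricted to $\mathcal N$, the law of $(\xi_j,\mathcal T,\xi_{-j})$ has a density $\Lambda(v)$ with respect to $\mu\otimes Q_j$, and $\Lambda(\xi_j)=\Lambda_*$ on $\mathcal N$. On this event, the conditional density of $\xi_j$ given $(\mathcal T,\xi_{-j})$ is
$$f^*=f\Lambda/\bar\Lambda,\qquad\bar\Lambda=\int f(v)\Lambda(v)\,dv .$$
Now $\Pr(\mathcal N,\bar\Lambda\le\delta)=\mathbb E_{Q_j}[\bar\Lambda\,\mathbf 1_{\bar\Lambda\le\delta}]\le\delta$. Since $f\le1$, we obtain
$$\Pr\big(\mathcal N,\ f^*(\xi_j)\le\Pi\big)\ge2\delta .$$

*Step 2: choice of the cells.* Let $\zeta$ be a conditionally independent copy of $\xi_j$ given $(\mathcal T,\xi_{-j})$. By Jensen's inequality, the event
$$A_0=\mathcal N\cap\{f^*(\xi_j)\le\Pi,\ f^*(\zeta)\le\Pi\}$$
has probability at least $4\delta^2$.

Put $r_0=\frac12(\delta^2/\Pi)^{1/K}$ and $r_1=2\sqrt K/\delta$. The density bound gives $\Pr(A_0,\|\xi_j-\zeta\|\le r_0)\le\delta^2$. Markov's inequality gives $\Pr(\|\xi_j-\zeta\|>r_1)\le\delta^2$. There are at most $C/\delta$ dyadic ranges between $r_0$ and $r_1$. So some $r\in[r_0,r_1]$ satisfies
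$$\Pr\big(A_0,\ r<\|\xi_j-\zeta\|\le2r\big)\ge c\delta^3 .$$

A randomly shifted cubic grid of side $\ell=4Kr$ separates two such points with probability at most $1/2$. We can therefore fix a grid for which the event
$$A_1=A_0\cap\{\|\xi_j-\zeta\|>r\}\cap\{\xi_j\text{ and }\zeta\text{ lie in the same cell}\}$$
has probability at least $4\epsilon$, where $\epsilon=c\delta^3$. By exchangeability, one grid serves every $j$. Use it to define $\mathcal G$, and take
$$g(v,v')=\frac{v-v'}{|v-v'|}\,\mathbf 1_{\|v-v'\|>r}.$$

*Step 3: a lower bound on $\theta$.* Condition on $j\in H$. On $\mathcal N$, the law $q_j$ has a density supported on one cell. Hence $\Pr(\mathcal N,\ q_j(\xi_j)<\epsilon\ell^{-K})\le\epsilon$.

Exchanging $\xi_j$ and $\zeta$ preserves the joint law, and on $A_1$ it leaves $\mathcal G$ unchanged. Hence also $\Pr(A_1,\ q_j(\zeta)<\epsilon\ell^{-K})\le\epsilon$. Let $A_2\subset A_1$ be the event on which both values of $q_j$ are at least $\epsilon\ell^{-K}$. It has conditional probability at least $2\epsilon$.

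The density $\pi_j$ is $f^*$ restricted to the cell and normalized. For values $(v,v')$ of $(\xi_j,\zeta)$ in $A_2$, we have $\min\{f^*(v),f^*(v')\}\ge f^*(v)f^*(v')/\Pi$. Therefore
$$\min\{\pi_j(v)q_j(v'),\ \pi_j(v')q_j(v)\}\ge\frac{\epsilon}{\ell^K\Pi}\,\pi_j(v)f^*(v').$$
The product $\pi_j(v)f^*(v')$ is the density of $(\xi_j,\zeta)$ given $(\mathcal G,\xi_{-j})$. Integrating, and using (5) and $\Pr(j\in H)=1/2$, gives
$$\theta\ge\frac{\epsilon^2}{\ell^K\Pi}. \tag{14}$$

*Step 4: conclusion.* We may assume that $\hat S$ is square integrable. By (6) and the symmetry of (5),
$$\mathbb E\langle R,S-\hat S\rangle=\sum_j\mathbb E\langle R_j,\xi_j\rangle=\frac12\sum_j\mathbb E\big[\alpha_j\langle g_j,\xi_j-\xi_j'\rangle\big]\ge\frac{Mr\theta}2 .$$
Take $n=\lceil1/\delta\rceil$ in Lemma 3. By (14) and $r\le r_1$, we have $(\mathcal E/\theta)^{1/n}\le C$. Also $\mathbb E|R_j|^2\le\theta$. Thus $\mathbb E|R|^2\le CM\theta\delta^{-21}$, and Cauchy–Schwarz gives
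$$\mathbb E|S-\hat S|^2\ge cMr^2\theta\,\delta^{21}\ge cM\delta^{27}\,r^{2-K}/\Pi .$$
For $K=1$, the bound $r\ge r_0$ gives $cM\delta^{31}e^{-2\mathcal E}$. For $K\ge2$, the bound $r\le r_1$ gives $cM\delta^{26+K}e^{-\mathcal E}$. ∎

*Proof of (b).* Take $B=1$, a single cell, and $g(v,v')=(s(v)-s(v'))/2$.

Couple the true and muted experiments dimension by dimension until they first differ. By (1), the outputs in dimension $i$ can be made to differ with probability at most $x_{ij}^2$. Sensor $j$ retires with probability at most $\mathcal E$. So the law of $(\xi_j,(\mathcal T,\xi_{-j}))$ is within total variation $2\mathcal E$ of $\mu\otimes Q_j$. It is then within $4\mathcal E$ of the product of its own two marginals.

Given $j\in H$, it follows that $\mathbb E\,d_{TV}(\pi_j,\mu)\le4\mathcal E$. By convexity, $\mathbb E\,d_{TV}(q_j,\mu)\le4\mathcal E$. By (5),
$$\mathbb E(1-\alpha_j)=\mathbb E\,d_{TV}(\pi_j\otimes q_j,\ q_j\otimes\pi_j)\le16\mathcal E .$$
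For $j\in H$, the variable
$$s(\xi_j)-2R_j=\int s\,dq_j+2\,\mathbb E[(1-\alpha_j)g_j\mid\xi,\mathcal G]$$
is bounded by $3$ and has mean absolute value at most $C\mathcal E$. Its second moment is therefore at most $C\mathcal E$.

Let $S_H=\sum_{j\in H}s(\xi_j)$. By (6) and Lemma 3 with $n=1$,
$$\begin{aligned}\mathbb E\big(\mathbb E[S_H\mid\mathcal G]\big)^2&\le\mathbb E(S_H-2R)^2\\&=\sum_j\mathbb E\big(\mathbf 1_{j\in H}s(\xi_j)-2R_j\big)^2+4\sum_{j\ne k}\mathbb E[R_jR_k]\le CM\mathcal E .\end{aligned}$$
Finally, $\mathcal G$ determines $(Y,\Omega)$, and $\mathbb E[S_H\mid Y,\Omega]=\frac12\mathbb E[\sum_js(\xi_j)\mid Y,\Omega]$. ∎

### D. Appendix IV – Distortion of the anonymous scheme

Here $L$ is fixed and large, and $M\to\infty$. Let $\Sigma=\sum_jV_j$. Given an estimate $\hat\Sigma$, the choice $\hat U=\hat\Sigma/(M+\sigma^2)$ has distortion
$$D_{\min}+\frac{\mathbb E|\Sigma-\hat\Sigma|^2}{K(M+\sigma^2)^2}.$$
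The target exceeds $D_{\min}$ by at least $M\Delta^2/(M+\sigma^2)^2$. It therefore suffices to achieve $\mathbb E|\Sigma-\hat\Sigma|^2<KM\Delta^2$.

Let $n_z$ be the number of sensors with $z_j=z$. Given $U$, it is binomial with mean at most $\beta W$. The event that $n_z>2\beta W$ for some $z$ in the box has probability exponentially small in $M$. The count errors below are always $O(M)$, so this event contributes $o(1)$ to the mean-squared error. Condition on the $z_j$ outside this event.

For $z$ in the box, let $X_z$ be the number of its hits plus the number of sensors that reported $z$ individually. A dimension with $k$ pulses contributes $1$ if it is a hit, and $k$ otherwise. Its mean contribution $\varphi(k)$ satisfies $\varphi(0)=\beta^2$, and $1\le\varphi(k)\le k$ for $k\ge1$.

If $n_z=n$, the mean of $X_z$ is $F(n)=W\,\mathbb E\varphi(k)$ with $k\sim\mathrm{Bin}(n,1/W)$. For $n\le W/4$,
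$$F(n+1)-F(n)=\mathbb E[\varphi(k+1)-\varphi(k)]\ge1-\beta^2-n/W\ge\tfrac12 .$$
The second difference of $F$ is $W^{-1}\mathbb E[\varphi(k+2)-2\varphi(k+1)+\varphi(k)]$, of modulus at most $C/W$.

Write $X_z-n=\sum(1-k)\mathbf 1_{\text{hit}}$, where the sum is over the $W$ dimensions. Apply the Efron–Stein inequality to the sensors' choices and phases and to the noise samples.

- Deleting a sensor that has $k\ge1$ companions changes the sum by at most $k$. Deleting a lone sensor changes it by an indicator of mean $\beta^2$.
- The term of a single dimension has second moment at most $\beta^2+(n/W)^2$.

Hence
$$\operatorname{Var}X_z\le n(\beta^2+2n/W)+W\big(\beta^2+(n/W)^2\big)\le14\beta^2W .$$

Interpolate $F$ linearly on $[0,\lfloor W/4\rfloor]$, extend it to $\mathbb R$ with its end slopes, and put $\hat n_z=F^{-1}(X_z)$. The slope bound gives $\mathbb E(\hat n_z-n_z)^2\le56\beta^2W$. Since $\mathbb EF(\hat n_z)=F(n_z)$, the second-difference bound gives
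$$|\mathbb E\hat n_z-n_z|\le C\big(1+\mathbb E(\hat n_z-n_z)^2\big)/W\le C .$$

Let $\hat\Sigma$ be $\Delta\sum_zz\,\hat n_z$ plus the values $\Delta z_j$ reported from outside the box. The $\hat n_z$ are conditionally independent, and the box has at most $(3L/\Delta)^K$ points. Therefore
$$\mathbb E\Big|\hat\Sigma-\Delta\sum_jz_j\Big|^2\le CL^{K+2}\beta M+O(1)\le CM\Delta^2/L+O(1).$$
Given the observations, the rounding errors are independent and centred, so $\mathbb E|\Sigma-\Delta\sum_jz_j|^2\le KM\Delta^2/4$. Thus
$$\mathbb E|\Sigma-\hat\Sigma|^2\le KM\Delta^2\big(\tfrac12+C/L\big)+O(1).$$
This is less than $KM\Delta^2$ when $L$, and then $M$, are large. ∎

### E. Appendix V – Distortion and energy of the extreme-observation scheme

We prove Lemma 5. Let $Q$ be the standard normal tail function, and put
$$n=\eta M,\qquad t^2=\min\Big\{n,\frac12\ln\frac1\eta\Big\},\qquad w=\frac\sigma t,\qquad m=\Big\lceil\frac{10^{-3}}{Q(t)}\Big\rceil,\qquad k=\Big\lceil\frac{C_1n}{t^2}\Big\rceil .$$
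The constant $C_1\ge1$ is fixed below. By the choice of $n_0$ and $\eta_0$, we may assume that $t$ exceeds any given universal constant. From $\sigma^2=nD/(1-D)$ we get
$$D\le w^2\le k,\qquad w^2/k\le2D/C_1 . \tag{15}$$
We use $k+1$ disjoint groups of $m$ sensors. There are enough sensors, because $m\le e^{t^2}\le\eta^{-1/2}$ and $(k+1)m\le CM\sqrt\eta\le M$.

*Probes.* In a probe at level $\vartheta$ with energy $A$, the members of one group with $V_j>\vartheta+\sigma t$ send amplitude $\sqrt A$ in a common dimension. The probe is a *hit* if $|Y|>\sqrt A/2$.

Define the offset $z=(U-\vartheta)/w$. Given $z$, the number of pulses from a fresh group is binomial with mean $\mu(z)=mQ(t-z/t)$. We have $10^{-3}\le\mu(0)\le2\cdot10^{-3}$. The function $\ln\mu$ is concave with slope in $[1,2]$ at zero, and $\mu$ is convex on $[0,1]$. Therefore
$$\mu(z)\le\mu(0)\max\{e^z,e^{2z}\}\ \text{ for all }z,\qquad \mu(z)\ge\mu(0)(1+z)\ \text{ for }0\le z\le1 . \tag{16}$$

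Let $h_a$ be the hit probability given $a$ pulses. Then $h_0=e^{-A/4}$ and $h_1\ge1-e^{-A/4}$. For $a\ge1$, the squared modulus of a sum of $a$ random unit phasors has mean $a$ and second moment at most $2a^2$. By the Paley–Zygmund inequality, it exceeds $1/4$ with probability at least $9/32$. With probability at least $1/2$, the noise does not reduce the modulus. So $h_a\ge1/8$ for all $a\ge1$.

*Coarse stage.* Let $l_0=\lceil3/D\rceil$ and $A=C_2(k+\ln\frac1D)$. The first group probes the levels $wl$ for $l=l_0,l_0-1,\dots,-l_0$, fifty times each, and stops at the first hit. Let $\vartheta_0$ be the last level probed and $z_0$ its offset.

Pulses occur exactly at the offsets above $z_*=t(t-\max_j\xi_j)$, where the maximum is over the group. We have $\Pr(z_*\ge z)=e^{-\nu(z)}$, where $\nu(z)=-m\ln(1-Q(t-z/t))$ is nonnegative and convex. Moreover,
$$\nu'(z)\ge\mu'(z)\ge\mu(0)\,e^{z-z^2/(2t^2)},$$
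which exceeds $6$ at a universal value of $z$. Hence $\Pr(z_*\ge z)\le Ce^{-6z}$. For $z\le0$, (16) gives $\Pr(z_*<z)\le e^z$.

Given the observations, each level with pulses is passed with probability at most $(7/8)^{50}\le e^{-6}$. Thus
$$z_0\le\max\{z_*+1,\ U/w-l_0\}+G,\qquad\Pr(G\ge i\mid U,\xi)\le e^{-6i}.$$
Since $l_0\ge3/w^2$, this gives $\mathbb Ee^{5z_0}\le C$.

Let $\mathcal F$ be the event that one of the $50(2l_0+1)$ noise samples of this stage has modulus above $\sqrt A/2$. It is independent of $U$ and has probability at most $150\,l_0e^{-A/4}$. Outside $\mathcal F$ we have $z_0\ge\min\{z_*,U/w+l_0\}$. Altogether,
$$\mathbb Ee^{5z_0}\le C,\qquad\mathbb E\big[e^{-z_0/2}\mathbf 1_{\mathcal F^c}\big]\le C . \tag{17}$$

To bound the energy, condition on $U$. By (16), the levels with offset $z\le0$ carry at most $C$ pulses in expectation. A level with offset $z>0$ is probed only if $z_0\ge z$. By Cauchy–Schwarz, its expected number of pulses is at most
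$$Ce^{2z}\Pr(z_0\ge z\mid U)^{1/2}\le Ce^{-z/2}\,\mathbb E[e^{5z_0}\mid U]^{1/2}.$$
The offsets are spaced by one. Summing over them and using (17), the coarse stage costs at most $CA$.

*Fine stage.* We run the Robbins–Monro iteration [16], with a fresh group for each probe and pulse energy $16$. Let $h(z)$ be the hit probability at offset $z$.

As a function of $\mu$, the hit probability has derivative at least $(1-\mu)(h_1-h_0)-\mu\ge0.4$ when $\mu\le1/4$. When $\mu\ge1/4$, it is at least $(1-e^{-1/4})/8>0.027$. On the other hand, $h(0)\le e^{-4}+0.002<0.021$. Together with (16), this gives
$$\operatorname{sign}(z)\,\big(h(z)-h(0)\big)\ge c\min\{|z|,1\}. \tag{18}$$

For $i=0,\dots,k-1$, probe at $\vartheta_i$ and set
$$\vartheta_{i+1}=\vartheta_i+w\gamma_i\big(\mathbf 1_{\text{hit}}-h(0)\big),\qquad\gamma_i=\frac b{i+b}.$$
The estimate is $\hat U=\vartheta_k$. Let $z_i$ be the offset of $\vartheta_i$.

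Put $\Psi(z)=e^{2z}+4e^{-z/2}-5$, which satisfies $\Psi(z)\ge z^2/2$. Let $\Phi$ be either $\Psi$ or $\Psi_+(z)=\Psi(\max\{z,0\})$. In both cases, (18) gives $\Phi'(z)(h(z)-h(0))\ge c_1\Phi(z)$ for a universal $c_1\in(0,1]$. Also, $\Phi'$ is Lipschitz on $[z-1,z+1]$ with constant $C(1+\Phi(z))$. Taylor's formula gives
$$\mathbb E[\Phi(z_{i+1})\mid U,\text{past}]\le(1-c_1\gamma_i+C\gamma_i^2)\,\Phi(z_i)+C\gamma_i^2 .$$
With $b=2/c_1$, iterating this inequality yields
$$\mathbb E[\Phi(z_i)\mid U,\text{coarse stage}]\le\frac{C(1+\Phi(z_0))}{i+1}. \tag{19}$$

Take $\Phi=\Psi_+$. Then (16), (17) and (19) give $\mathbb E\mu(z_i)\le C$, so the fine stage costs at most $Ck$.

Take $\Phi=\Psi$. Then (15), (17) and (19) give
$$\mathbb E\big[(U-\hat U)^2\mathbf 1_{\mathcal F^c}\big]\le Cw^2/k\le D/4$$
for $C_1$ large.

Finally, $|\hat U|\le w(l_0+k)\le\sqrt k\,(l_0+k)$ always. The event $\mathcal F$ therefore contributes at most
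$$300\,l_0\,e^{-A/4}\big(1+k(l_0+k)^2\big)\le D/4$$
for $C_2$ large.

The distortion is thus at most $D/2$. The total energy is at most $C(k+\ln\frac1D)$, and $k\le C(1+n/\ln(1/\eta))$. ∎
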